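# Identifying Nonlinear Systems With Gaussian Input Without Knowledge of the Noise Statistics

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A communication link is often studied by sending a noise-like signal through it and comparing the records of what was sent and what was received. Neither record is clean, the statistics of the disturbances are seldom known, and the link may contain limiters, quantizers, or saturating amplifiers. Holmes (Ref. 1) treated the linear, finite-memory case. He showed that mean square stochastic approximation settles on a biased value, removed the bias by supplying the input noise variance, and related the need for this information to the "structural regression paradox." This article asks which systems actually require such information.

Let $u_n$ be a zero-mean stationary Gaussian sequence with unknown covariance. A system of memory $\ell$ is a measurable function $g:\mathbb R^\ell\to\mathbb R$, with output

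$$v_n=g(u_n,u_{n-1},\dots,u_{n-\ell+1}).\tag{1}$$

The observations are

$$u'_n=u_n+\epsilon_n,\qquad v'_n=v_n+\delta_n.\tag{2}$$

The three sequences $u,\epsilon,\delta$ are independent of one another. Each noise may be colored, non-Gaussian, nonstationary, and without moments. A *model* consists of an input law, a system, and two noise laws. In all the theorems, competing models also have zero-mean stationary Gaussian input. A constant can always be moved between $v$ and $\delta$, so a system is called identified when it is determined up to an additive constant.

The results are as follows.

1. Every nonaffine system of memory $\ell$ is identified by the law of $5\ell$ consecutive pairs of observations, provided the input covariance matrices of that order are nonsingular (Theorem 1). No continuity or growth condition is placed on $g$. Every nonconstant affine system fails to be identified for some noises, so this is an exact dichotomy.
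2. If the observations are stationary and ergodic, and the input covariance and nonaffine system lie in a known compact class, a sequential procedure converges to the system almost surely (Theorem 2).
3. A causal system with infinite memory is identified among all bounded systems if it is bounded, suitably differentiable, and has almost surely nonzero gain with respect to the current input. The input spectral densities must be bounded away from zero and infinity (Theorem 3).

Examples show that neither Gaussian input nor finite memory can be dropped from Theorem 1.

Related work on linear systems goes back to Reiersøl (Ref. 2). It obtains identification from non-Gaussian input (Refs. 2–4) or from restrictions on the spectra and the transfer function (Refs. 5 and 6). Polynomial systems have been estimated under structural assumptions on the noise (Refs. 7 and 8).

Two nonparametric results are closest to the present ones. Schennach and Hu (Ref. 9) study a smooth memoryless system with noises whose characteristic functions do not vanish. Gassiat, Le Corff, and Lehéricy (Ref. 10) allow vector arguments and arbitrary noise laws. They require a dependence condition, and input and output tails strictly lighter than Gaussian. Gaussian input, which is the standard excitation for measuring nonlinear systems (Ref. 11), is therefore outside their theorem.

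## 2. Development of a Noise-Free Relation

Let $R$ be the covariance matrix of $u$. For finitely supported real sequences $s$ and $t$, define

$$\psi(s,t)=E\,e^{i(s\cdot u'+t\cdot v')},\qquad \varphi_t=e^{it\cdot v},\qquad \Lambda_t(s)=E\left[\varphi_t\,e^{s\cdot u-\frac12 s\cdot Rs}\right].$$

On each finite window, $\Lambda_t$ extends to an entire function of $s$. For real $s$, the exponential factor is the likelihood ratio for shifting the mean of $u$ by $Rs$. Regarding $\varphi_t$ as a function of the input, we have

$$\Lambda_t(s)=E\,\varphi_t(u+Rs).\tag{3}$$

By independence,

$$\psi(s,t)=\psi(s,0)\,E[e^{it\cdot\delta}]\,\Lambda_t(is).\tag{4}$$

Therefore, near the origin of each finite window,

$$\frac{\psi(s,t)}{\psi(s,0)\,\psi(0,t)}=\frac{\Lambda_t(is)}{\Lambda_t(0)}.\tag{5}$$

The left side is observable, and the right side involves neither noise. By Eq. (3), it describes how the system would respond to a probe $Rs$ added to its input. The difficulty is that $R$, and hence the probe, is unknown.

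Mark a second model by tildes. If the two models have the same ratio (5) near the origin of a window, analytic continuation in $s$ gives a $\tau>0$ such that

$$\tilde\Lambda_t(s)=b(t)\Lambda_t(s),\qquad b(t)\ne0,\tag{6}$$

for all $s$ in the window and all $t$ in the window with $\max_j|t_j|<\tau$.

## 3. Finite-Memory Systems

**Theorem 1.** Suppose that two models each satisfy the conditions

(a) The input is zero-mean, stationary, and Gaussian, with nonsingular covariance matrix of order $5\ell$.

(b) The input and the two noise sequences are mutually independent.

(c) The system has the form (1), with $g$ measurable.

If they assign the same law to the pairs $(u'_n,v'_n)$ at $5\ell$ consecutive times, and $g$ is not almost everywhere equal to an affine function, then $\tilde g-g$ is constant almost everywhere.

The proof needs some notation and three lemmas. Put $L=5\ell$ and take the window to be the times $0,-1,\dots,-L+1$. Write $w_a=u_{-a}$ for $0\le a<L$, and

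$$G_j(w)=g(w_j,\dots,w_{j+\ell-1}),\qquad 0\le j\le4\ell.$$

In this section $R$ and $\tilde R$ are $L\times L$ matrices. Define

$$T=\tilde R^{-1}R,\qquad G_j^*(w)=\tilde G_j(\tilde RR^{-1}w),$$

and the symmetric bilinear form

$$B(\xi,\eta)=\xi\cdot R\eta-T\xi\cdot\tilde RT\eta=(\xi-T\xi)\cdot\tilde RT\eta.\tag{7}$$

Let $\varphi_t=\exp(i\sum t_jG_j)$ and $\varphi_t^*=\exp(i\sum t_jG^*_j)$. With $w=Rs$, Eqs. (3) and (6) read

$$E\,\varphi_t^*(w+T^{\mathsf T}\tilde u)=b(t)\,E\,\varphi_t(w+u).$$

Both sides are Gaussian convolutions of bounded functions. Taking Fourier transforms gives the identity of distributions

$$\widehat{\varphi_t^*}=b(t)\,e^{-\frac12B(\xi,\xi)}\,\widehat{\varphi_t}.\tag{8}$$

The transform is normalized so that $e^{i\xi\cdot w}$ becomes the unit mass at $\xi$. The *spectrum* of a bounded function is the support of its transform. For a real measurable $F$, let $N(F)$ be the span of all differences $\xi-\xi'$ in which $\xi$ and $\xi'$ belong to the spectrum of the same function $e^{itF}$, with $0<|t|<\tau$.

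**Lemma 1.** There is a vector $\beta$ such that $F(w)-\beta\cdot w$ is almost everywhere a function of the forms $\nu\cdot w$, $\nu\in N(F)$. In particular, the spectrum of $e^{itF}$ lies in $t\beta+N(F)$, and $N(F)\ne\{0\}$ if $F$ is not affine.

*Proof.* Let $h\perp N(F)$ and $0<|t|<\tau$. Then $\xi\cdot h$ has a single value $c$ on the spectrum of $e^{itF}$. Convolve $e^{itF}$ with a Gaussian density and restrict the result to a line $a\mapsto w+ah$. This restriction is bounded and has spectrum in $\{c\}$, so it is a multiple of $e^{ica}$. Since Gaussian convolution is injective,

$$e^{itF(w+h)}=e^{ic}e^{itF(w)}\quad\text{almost everywhere.}$$

For a standard Gaussian $w$, the variable $F(w+h)-F(w)$ thus has a characteristic function of modulus one on $(-\tau,\tau)$. It is therefore constant. The constant is additive and measurable in $h\in N(F)^\perp$, so it has the form $\beta\cdot h$. Now $F(w)-\beta\cdot w$ is invariant almost everywhere under each such translation, and Fubini's theorem gives the representation. ∎

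By Eq. (8), $e^{itG_j}$ and $e^{itG_j^*}$ have the same spectrum for $|t|<\tau$. Hence $N(G_j)=N(G_j^*)$; call this space $N_j$. Lemma 1 holds for both functions with a common vector $\beta_j$, which may be changed by any element of $N_j$. Write

$$G_j=\beta_j\cdot w+F_j,\qquad G_j^*=\beta_j\cdot w+F_j^*,$$

and regard $F_j,F_j^*$ as functions on $\mathbb R^L/N_j^\perp$. Let $\Phi_{j,t}$ and $\Phi^*_{j,t}$ be the transforms of $e^{itF_j}$ and $e^{itF_j^*}$. They are distributions on $N_j$. The transform of $e^{itG_j}$ is the image of $\Phi_{j,t}$ under $\nu\mapsto t\beta_j+\nu$. Equation (8), with a single output, becomes

$$\Phi^*_{j,t}=b_j(t)\,e^{-\frac12B(\xi,\xi)}\,\Phi_{j,t},\qquad \xi=t\beta_j+\nu.\tag{9}$$

**Lemma 2.** If $j\neq k$ and $N_j\cap N_k=\{0\}$, then $B$ vanishes on $N_j\times N_k$.

*Proof.* Fix $t,t'\in(-\tau,\tau)$, and put $\xi=t\beta_j+\nu$ and $\xi'=t'\beta_k+\nu'$. The affine map $(\nu,\nu')\mapsto\xi+\xi'$ is injective on $N_j\times N_k$. The transform of $e^{i(tG_j+t'G_k)}$ is the image of $\Phi_{j,t}\otimes\Phi_{k,t'}$ under this map, and the same holds with stars. Thus Eq. (8), with two outputs, gives

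$$\Phi^*_{j,t}\otimes\Phi^*_{k,t'}=b_{jk}(t,t')\,e^{-\frac12B(\xi+\xi',\,\xi+\xi')}\,\Phi_{j,t}\otimes\Phi_{k,t'}.$$

Substituting Eq. (9) on the left, we obtain

$$\left[b_{jk}(t,t')e^{-B(\xi,\xi')}-b_j(t)b_k(t')\right]\Phi_{j,t}\otimes\Phi_{k,t'}=0.$$

A smooth function that annihilates a distribution vanishes on its support, and the support of a tensor product is the product of the supports. So $B(\xi,\xi')$ is constant on the product of the two spectra. Taking differences in both arguments, and then linear combinations over $t$ and $t'$, proves the lemma. ∎

The next proof adapts the entire-function argument of Cramér (Ref. 12).

**Lemma 3.** If $N_j\ne\{0\}$, then $B$ is neither positive definite nor negative definite on $N_j$.

*Proof.* Exchanging starred and unstarred functions changes the sign of $B$ in Eq. (9). It suffices, then, to exclude the positive case. Choose $\beta_j$ to be $B$-orthogonal to $N_j$, and use $B$-orthonormal coordinates on $N_j$.

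For $0<|t|<\tau$, Eq. (9) now says that $e^{itF_j^*}$ is a constant times the convolution of $e^{itF_j}$ with the standard Gaussian density. It therefore agrees almost everywhere with an entire function $H$ satisfying

$$|H(x+iy)|\le Ce^{|y|^2/2}.\tag{10}$$

Since $|H|=1$ at real points, $H(\zeta)\overline{H(\bar\zeta)}=1$ everywhere. Hence $H=e^{iP}$, where $P$ is entire and is real at real points. By Eq. (10) and the Borel–Carathéodory inequality on complex lines, $P$ is a polynomial of degree at most two.

It follows that $\operatorname{Im}P(x+iy)=y\cdot\nabla P(x)$. For each $y$, this affine function of $x$ is bounded below by Eq. (10), so it is constant. Thus $P$ is affine, and the spectrum of $e^{itF_j^*}$ is a single point. As this holds for every $0<|t|<\tau$, we get $N_j=\{0\}$, a contradiction. ∎

*Proof of Theorem 1.* Identify a vector $\xi\in\mathbb R^L$ with the polynomial $\sum\xi_az^a$, so that multiplication by $z$ is a unit delay. Let $V$ be the span of the spectra of $e^{itG_0}$ for $0<|t|<\tau$, and put $N=N_0$. Then $N\subset V$, the elements of $V$ have degree less than $\ell$, and $N_j=z^jN$. By Lemma 1, $N\neq\{0\}$. We shall show that $T$ is the identity on $V$.

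*Step 1: $T$ commutes with delays on $V$.* The spectrum of $e^{it\tilde G_j}$ is the image under $T$ of the spectrum of $e^{itG_j^*}$, which is that of $e^{itG_j}$. Since $\tilde G_j$ involves only $w_j,\dots,w_{j+\ell-1}$, each $\xi\in V$ satisfies $T(z^j\xi)=z^j\tilde\xi$ with $\deg\tilde\xi<\ell$.

Rows $j,\dots,j+\ell-1$ of the equation $Rz^j\xi=\tilde Rz^j\tilde\xi$ read $R_\ell\xi=\tilde R_\ell\tilde\xi$, where $R_\ell,\tilde R_\ell$ are the covariance matrices of order $\ell$. So $\tilde\xi$ does not depend on $j$, and

$$T(z^j\xi)=z^jT\xi,\qquad \deg T\xi<\ell\qquad(\xi\in V,\ 0\le j\le4\ell).\tag{11}$$

*Step 2: the common factor.* Let $q$ be the greatest common divisor of the polynomials in $N$, and write $N=qQ$. Let $m\le\ell-1$ be the largest degree in $Q$. We claim that

$$z^jQ+z^{j+1}Q+\dots+z^kQ=\operatorname{span}\{z^j,\dots,z^{k+m}\}\qquad\text{if }k-j\ge m.\tag{12}$$

This is clear for $m=0$. Otherwise choose $a\in Q$ of degree $m$. Each complex root of $a$ is a zero of only a proper subspace of $Q$, so some $a'\in Q$ is prime to $a$. Every polynomial of degree at most $2m$ then equals $pa+p'a'$ with $\deg p'<m$ and $\deg p\le m$. This proves Eq. (12) for $k-j=m$, and the general case follows by adding shifts.

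In particular, $q=\sum_{i=0}^mz^i\xi_i$ with $\xi_i\in N$. Put $\tilde q=Tq\ne0$. Equation (11) gives

$$T(z^kq)=z^k\tilde q,\qquad 0\le k\le3\ell.\tag{13}$$

For nonzero $a\in Q$, the polynomial $\tilde qa=T(qa)$ has degree less than $\ell$, so $\deg\tilde q<\ell$. Since $R$ and $\tilde R$ are Toeplitz, Eqs. (7) and (13) give numbers $c_k$ such that

$$B(z^jq,z^kq)=c_{|j-k|},\qquad 0\le j,k\le3\ell.$$

*Step 3: $c_0=\dots=c_\ell=0$.* Comparing degrees shows that $N_j\cap N_k=\{0\}$ when $k-j>m$. By Lemma 2, the spaces

$$N_0+\dots+N_m\qquad\text{and}\qquad N_{2m+1}+\dots+N_{4\ell}$$

are $B$-orthogonal. By Eq. (12), the first contains $z^{2m}q$, and the second contains $z^{2m+k}q$ for $1\le k\le\ell$. Hence $c_1=\dots=c_\ell=0$.

Consequently $B(qa,qa)=c_0\sum a_i^2$ for every $a\in Q$. If $c_0\ne0$, then $B$ is definite on $N$, contrary to Lemma 3. Thus $c_0=0$.

*Step 4: $T$ is the identity on $V$.* Put $d=q-\tilde q$. By Eqs. (7) and (13) and Step 3,

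$$(z^jd)\cdot\tilde R(z^k\tilde q)=0,\qquad 0\le j,k<\ell.$$

Multiplying by the coefficients $\tilde q_jd_k$ and summing yields $(d\tilde q)\cdot\tilde R(d\tilde q)=0$. Since $\tilde R$ is positive definite and $\tilde q\neq0$, we have $\tilde q=q$.

Now let $\xi\in V$. Expanding $q\xi$ in delays of $\xi$ gives $T(q\xi)=q\,T\xi$, by Eq. (11). Expanding it in delays of $q$ gives $T(q\xi)=q\xi$, by Eq. (13). Therefore $T\xi=\xi$, that is, $R\xi=\tilde R\xi$.

*Step 5: conclusion.* By Lemma 1, $\beta_0\in V$, and $G_0$ is a function of the forms $\xi\cdot w$ with $\xi\in V$. By Step 4, these forms have the same joint law at $w=u+Rs$ as at $w=\tilde u+\tilde Rs$. Equations (3) and (6) now give

$$E\,e^{it\tilde G_0(\tilde u+\tilde Rs)}=b_0(t)\,E\,e^{itG_0(\tilde u+\tilde Rs)}\qquad\text{for all }s\in\mathbb R^L.$$

By injectivity of Gaussian convolution, $e^{it(\tilde g-g)}=b_0(t)$ almost everywhere for each $|t|<\tau$. As in Lemma 1, $\tilde g-g$ is constant. ∎

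## 4. A Sequential Procedure

The preceding proof used only the equality of the ratios (5) near the origin and the fact that $R$ and $\tilde R$ are positive definite Toeplitz matrices. An estimator therefore need not search over noise laws.

Let $U_n=(u'_n,\dots,u'_{n-5\ell+1})$ and $V_n=(v'_n,\dots,v'_{n-4\ell})$. Starting from $\psi_0=0$, define

$$\psi_n(s,t)=\psi_{n-1}(s,t)-\frac1n\left[\psi_{n-1}(s,t)-e^{i(s\cdot U_n+t\cdot V_n)}\right].\tag{14}$$

For a candidate $\vartheta=(R,g)$, let $\chi_\vartheta(s,t)$ be the joint characteristic function of the noiseless input and output windows. We use the error measure of Ref. 10, with a standard Gaussian weight $\gamma$:

$$M_n(\vartheta)=\int\big|\psi_n(s,t)\chi_\vartheta(s,0)\chi_\vartheta(0,t)-\chi_\vartheta(s,t)\psi_n(s,0)\psi_n(0,t)\big|^2\,d\gamma(s,t).\tag{15}$$

Let $\Theta$ be a set of pairs $(R,g)$, with $R$ a positive definite Toeplitz matrix of order $5\ell$. Assume that $\Theta$ is compact when $g$ is given the topology of convergence in standard Gaussian measure, and that no two of its functions differ by a nonzero constant. For example, one may confine the eigenvalues of $R$ to $[1/C,C]$ and take all $g$ with $g(0)=0$ and Lipschitz constant at most $C$.

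**Theorem 2.** Suppose that Conditions (a)–(c) hold, the observed sequence is stationary and ergodic, the true pair $(R,g)$ belongs to $\Theta$, and $g$ is not affine. If $(R_n,g_n)$ minimizes $M_n$ over $\Theta$, then, with probability one, $g_n\to g$ in Gaussian measure.

*Proof.* Define $M$ by Eq. (15) with $\psi$ in place of $\psi_n$. By the ergodic theorem and Fubini's theorem, with probability one all three empirical functions in Eq. (15) converge for $\gamma$-almost every $(s,t)$. All factors are bounded by one, so $M_n\to M$ uniformly on $\Theta$.

The functions $M_n$ and $M$ are continuous on $\Theta$, because nonsingular Gaussian densities depend continuously in $L^1$ on their covariance. Also, $M$ vanishes at the true pair. Hence $M$ vanishes at every limit point of the minimizers. At such a point the integrand is continuous and must be identically zero, so the candidate has the true ratio (5) near the origin. By the proof of Theorem 1, its system differs from $g$ by a constant, and that constant is zero. Compactness gives the convergence. ∎

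## 5. Systems With Infinite Memory

When the memory is infinite, the disjointness required in Lemma 2 is no longer assured. We replace it by a rank property of causal systems.

Suppose that $u$ has a spectral density $f$ bounded away from zero and infinity. Then $u=\alpha x$, where $x$ is the white unit-variance innovation sequence and $\alpha$ is a causal filter, bounded and invertible on $\ell^2(\mathbb Z)$. Let $D$ denote the gradient with respect to $x$ in the Gaussian Sobolev (Malliavin) sense.

**Theorem 3.** Suppose that two models each satisfy Condition (b) and

(d) The input is zero-mean, stationary, and Gaussian, with spectral density bounded away from zero and infinity.

(e) The output is a bounded, measurable, time-invariant function of the input sequence.

Suppose that the first model also satisfies

(f) The output $v_0$ depends only on $u_n$ for $n\le0$, has a Sobolev gradient with $E|Dv_0|^4<\infty$, and has $\partial v_0/\partial x_0\ne0$ almost surely.

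If the two models assign the same law to the observed sequences, then $\tilde f=f$ almost everywhere, and the two systems differ almost surely by a constant.

The competing system need not be causal or continuous, and a fixed delay can be handled by relabeling the output. Conditions (e) and (f) hold, for example, for a state-space system whose state map is a uniform contraction in the state, whose state and output maps have bounded continuous derivatives, and whose output map is bounded and has nonvanishing derivative in the current input.

**Lemma 4.** Under Conditions (d)–(f), the gradients $Dv_j$, $j\in\mathbb Z$, almost surely span a dense subspace of $\ell^2(\mathbb Z)$.

*Proof.* Let $J_{jk}=\partial v_j/\partial x_k$. This matrix is lower triangular. Let $\Pi$ be the projection on the orthogonal complement of its rows, which is measurable by the Gram–Schmidt construction. The sequence $\Pi_{jj}$ is a shift-equivariant function of $x$, so it is stationary and ergodic. It suffices to show that $\sigma=E\,\Pi_{00}$ is zero. Suppose that $\sigma>0$.

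Let $J_n$ and $\Pi_n$ be the sections with indices $1,\dots,n$. Let $J'_n$ be the block of $J$ with rows $1,\dots,n$ and columns $k\le0$. Since $J\Pi=0$ and $J$ is triangular, the Hilbert–Schmidt norms satisfy

$$\|J_n\Pi_n\|\le\|J'_n\|,\qquad E\|J'_n\|^2=\sum_{j=1}^n\sum_{k\le-j}EJ_{0k}^2=o(n).\tag{16}$$

Choose $c>0$ with $\Pr(|J_{00}|<c)<\sigma/8$. Form $\bar J_n$ from $J_n$ by replacing each diagonal entry of modulus less than $c$ by $c$. By the ergodic theorem, there is a constant $C$ such that, with probability tending to one, $\operatorname{tr}\Pi_n\ge7\sigma n/8$, at most $\sigma n/8$ entries are replaced, and $\|\bar J_n\|^2\le Cn$.

On this event, at least $3\sigma n/8$ eigenvalues of $\Pi_n$ are at least $\sigma/2$, because all eigenvalues lie in $[0,1]$. The span of the corresponding eigenvectors contains a subspace of dimension $r=\lceil\sigma n/4\rceil$ on which $\bar J_n=J_n$. By Eq. (16), the restriction of $\bar J_n$ to this subspace has Hilbert–Schmidt norm at most $2\|J'_n\|/\sigma$.

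Apply Hadamard's determinant inequality in an orthonormal basis adapted to the subspace, followed by the inequality of arithmetic and geometric means:

$$c^{2n}\le(\det\bar J_n)^2\le\left(\frac{4\|J_n'\|^2}{\sigma^2r}\right)^{r}\left(\frac{Cn}{n-r}\right)^{n-r}.$$

The $n$th root of the right side tends to zero in probability, a contradiction. ∎

We also use standard facts about Gaussian space (Refs. 13 and 14). For real $h\in\ell^2$, put $\mathcal E(h)=e^{h\cdot x-|h|^2/2}$. The span of these variables is dense in $L^4$. Every square-integrable $X$ has unique symmetric Wiener kernels $X_n$, with

$$SX(h):=E[X\mathcal E(h)]=E\,X(x+h)=\sum_n X_n\cdot h^{\otimes n},\qquad E|X|^2=\sum_n n!\,\|X_n\|^2.\tag{17}$$

If $DX$ is square-integrable and $K$ is a bounded symmetric operator on $\ell^2$, then

$$E\langle DX,KDX\rangle=\sum_{n\ge1} n\cdot n!\,\langle X_n,(K\otimes I)X_n\rangle,\tag{18}$$

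where $K\otimes I$ acts on the first argument of the kernel.

*Proof of Theorem 3.* Let $A$ be the filter with frequency response $(f/\tilde f)^{1/2}$. It is positive, bounded, and boundedly invertible. Realize the second input as $\tilde u=\alpha A^{-1}x$. Then

$$\Lambda_t(s)=S\varphi_t(\alpha^{\mathsf T}s),\qquad\tilde\Lambda_t(s)=S\tilde\varphi_t(A^{-1}\alpha^{\mathsf T}s).$$

*Step 1: extension to all $t$.* Equation (6) gives $\tilde\Lambda_t(s)\Lambda_t(s')=\Lambda_t(s)\tilde\Lambda_t(s')$ for small real $t$. The outputs are bounded, so this identity extends to all complex $t$ in any finite window. By continuity it extends to all $s,s'\in\ell^2$. Neither $S\varphi_t$ nor $S\tilde\varphi_t$ is identically zero, by Eq. (17). Hence

$$S\tilde\varphi_t(h)=b(t)\,S\varphi_t(Ah),\qquad h\in\ell^2,\tag{19}$$

where $b$ is entire and has no zeros.

We now compare zeros, as in Ref. 10. For real $t$, the functions $\lambda\mapsto E\tilde\varphi_{\lambda t}$ and $\lambda\mapsto E\varphi_{\lambda t}$ are entire of order at most one, and their quotient is $b(\lambda t)$. Hadamard's factorization theorem gives $b(\lambda t)=e^{\kappa\lambda}$. Since $b(-t)=\overline{b(t)}$, it follows that $|b(t)|=1$ for every real $t$.

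*Step 2: a bound uniform in $t$.* For real $k\in\ell^2$, we have $S[\mathcal E(k)X](h)=e^{k\cdot h}SX(h+k)$. Combining this with Eq. (19) yields

$$S[\mathcal E(k)\varphi_t](Ah)=b(t)^{-1}\,S\big[\mathcal E(Ak)\,\tilde\varphi_t(x+A^{-1}k-Ak)\big](h).$$

For real $t$, the variable in brackets on the right has modulus $\mathcal E(Ak)$. Let $Z$ be a finite real linear combination of the $\mathcal E(k)$, and put $X=Z\varphi_t$. By Eq. (17),

$$\sum_n n!\,\|A^{\otimes n}X_n\|^2\le C(Z)\qquad\text{for every real }t.\tag{20}$$

*Step 3: $A\le I$.* Let $K=\log A^2$, and let $K_n$ be the sum of the $n$ operators in which $K$ acts on one argument of a kernel. Then $K_n\le e^{K_n}=(A^2)^{\otimes n}$. Condition (f) ensures that $DX$ is square-integrable. By the symmetry of the kernels, Eqs. (18) and (20) give $E\langle DX,KDX\rangle\le C(Z)$.

Replace $t$ by $\lambda t$. Since $DX=\varphi_{\lambda t}\,[DZ+i\lambda Z\,D(t\cdot v)]$, this inequality reads

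$$E\langle DZ,KDZ\rangle+\lambda^2E[Z^2Y_t]\le C(Z),\qquad Y_t=\langle D(t\cdot v),KD(t\cdot v)\rangle.$$

Letting $\lambda\to\infty$ shows that $E[Z^2Y_t]\le0$. Now $Y_t\in L^2$, and the variables $Z$ approximate any indicator in $L^4$. Therefore $Y_t\le0$ almost surely. This holds simultaneously for all finitely supported rational $t$, so Lemma 4 gives $K\le0$. Thus $A\le I$.

*Step 4: $A=I$.* Take $X=e^{iv_j}$ and $\tilde X=e^{i\tilde v_j}$. By Eqs. (17) and (19) and Step 3,

$$0=E|X|^2-E|\tilde X|^2=\sum_{n\ge1} n!\left(\|X_n\|^2-\|A^{\otimes n}X_n\|^2\right)\ge\sum_{n\ge1} n!\,\big\langle X_n,((I-A^2)\otimes I)X_n\big\rangle.$$

Every term of the last sum is nonnegative, so every term is zero. Equation (18) then gives $(I-A^2)Dv_j=0$ almost surely. By Lemma 4, $A=I$, and hence $\tilde f=f$ and $\tilde u=u$. Equation (19) becomes $\tilde\varphi_t=b(t)\varphi_t$ for all real $t$, so $\tilde v_0-v_0$ is constant. ∎

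## 6. Three Examples

**Affine systems.** Let $v=\phi*u+c$, with $\phi\ne0$. In the first model take $\epsilon=0$ and $\delta=\phi*u^\circ$, where $u^\circ$ is an independent copy of $u$. In the second, let $\tilde u$ and $\tilde\epsilon$ be independent Gaussian sequences, each with covariance $R/2$, and take $\tilde v=2\phi*\tilde u+c$ and $\tilde\delta=0$. The observations are jointly Gaussian, with the same means and covariances in both models. Every nonconstant affine system is therefore a true exception to Theorem 1.

**Non-Gaussian input.** At each time, independently, draw a fair bit $\zeta\in\{0,1\}$, two integers $k,\tilde k$ each with probabilities proportional to $e^{-j^2}$ at $j$, and two variables $r,\tilde r$ uniform on $[0,1)$. Put

$$\tilde\epsilon=2k+r,\qquad\epsilon=(2\tilde k+\tilde r)/3,\qquad u=\zeta+\tilde\epsilon,\qquad\tilde u=\zeta+\epsilon.$$

Then $u+\epsilon=\tilde u+\tilde\epsilon$. The square waves $g(w)=\lfloor w\rfloor\bmod2$ and $\tilde g(w)=\lfloor3w\rfloor\bmod2$ satisfy $g(u)=\tilde g(\tilde u)=\zeta$. They cannot be distinguished, although their periods differ. Both inputs are white and have everywhere positive densities and sub-Gaussian tails. So these properties cannot replace Gaussian input in Theorem 1.

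**Infinite memory.** Given a sequence $w$, consider a sampler that moves from time $n$ to $n+2$ if $w_n>0$, and to $n+3$ otherwise. Suppose that the signs at times $a,\dots,a+3$ are $(-,+,-,+)$. Every path started before $a$ meets one of $a,a+1,a+2$, and therefore visits $a+5$.

For the inputs below, this pattern almost surely occurs arbitrarily far in the past. The paths started at $-m$ thus converge as $m\to\infty$. Let $G_n(w)$ be $1$ if the limiting path visits $n$, and $0$ otherwise. This is a bounded time-invariant system, and $G_n$ depends only on $w_j$ for $j\le n-2$.

Let $(Cw)_n=w_n+\frac14(w_{n-1}+w_{n+1})$. Consider the following two causal models, with Gaussian inputs, Gaussian input noises, and no output noise.

| Model | Input covariance | Output | Input noise covariance |
|---|---|---|---|
| First | $I$ | $G_n(u)$ | $2I$ |
| Second | $C^{-1}$ | $G_n(C\tilde u)$ | $3I-C^{-1}$ |

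In Eq. (3), the argument of $G_n$ is $u+s$ in the first model and $C\tilde u+s$ in the second. In both cases, coordinates at mutual distances of at least two are independent, with laws $\mathcal N(s_n,1)$. A path reads only such coordinates, so the path started at $-m$ has the same law in both cases. Letting $m\to\infty$ gives $\tilde\Lambda_t=\Lambda_t$. The observed input has covariance $3I$ in both models, and so, by Eq. (4), the complete records have the same law.

The input spectra differ, and so do the systems. For all inputs near

$$(w_{-1},\dots,w_6)=(0,-1,1,-1,1,-1,0.1,-1),$$

both samplers visit time 5, after which $G_7(w)=1$ and $G_7(Cw)=0$. Thus finite memory cannot be omitted from Theorem 1, and causality alone cannot replace Condition (f) in Theorem 3.

## 7. Conclusions

Among single-input, finite-memory systems with nondegenerate stationary Gaussian input, the structural regression paradox occurs exactly for the nonconstant affine systems. Every nonaffine measurable system is determined, up to an additive constant, by the law of $5\ell$ consecutive noisy pairs, whatever the laws of the two independent noises. Over compact classes it can be estimated consistently from one ergodic record.

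For bounded systems with infinite memory, identification holds under the conditions of Theorem 3, and it can fail for a simple input-driven sampler. No rate of convergence has been established here. Systems with several inputs, and unbounded systems with infinite memory, are not covered.
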